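# A Classification of Fisher Consistent Additive Multicategory Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher consistency is a basic requirement for a multicategory loss function. Park, Liu, Liu and Scholl (2010) proved it for composite losses, which are built from one convex function and one mixing weight under a sum-to-zero constraint. In this article, we allow a separate convex function for each of the $k^2$ pairs of a true label and a score, and we determine which of the resulting losses are consistent. For analytic losses satisfying mild regularity conditions and $k\ge5$ classes, there are exactly two families. One enlarges the composite family, and the other consists of weighted Bregman losses. The result covers class weights and an open set of misclassification cost matrices. It implies that a loss which always finds the best class also ranks all classes correctly. For least squares losses we obtain all consistent weights and class codes for $k\ge4$. Examples show that both thresholds are sharp and that analyticity cannot be weakened to infinite differentiability.

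**Keywords:** Bregman Divergence; Composite Loss; Fisher Consistency; Multicategory Classification; Squared Loss

## 1 Introduction

Many classification methods fit one score for each class and predict the class with the largest score. The scores are obtained by minimizing a convex loss, and the loss is called Fisher consistent if its population minimizer reproduces the Bayes rule. With two classes, consistency is decided by derivatives at the origin, even if the classes receive different losses (Bartlett et al., 2006; Scott, 2012). With more classes, natural extensions of a consistent binary loss can fail.

Park et al. (2010) studied the composite loss
$$V(f,y)=\gamma\,\ell(f_y)+(1-\gamma)\sum_{j\ne y}\ell(-f_j),\qquad \sum_{j=1}^k f_j=0. \tag{1}$$
Their Theorem 1 and Remark 1 give Fisher consistency for all $\gamma\in[0,1]$ when $\ell'$ is negative and strictly increasing. This is a sufficient condition for a loss that treats all classes alike. In applications, classes differ in size and importance, and one may want the weights, the codes or the shape of the loss to differ as well. It is therefore useful to have a condition that

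- is necessary as well as sufficient;
- assumes no symmetry among the classes;
- allows unequal misclassification costs;
- can be read from the formula for the loss.

We give such a condition for the *additive* losses
$$V(f,y)=\sum_{j=1}^k\ell_{yj}(f_j),\qquad \sum_{j=1}^k f_j=0, \tag{2}$$
where no relation among the $k^2$ convex components $\ell_{yj}$ is assumed. Consistency prescribes only which coordinate of the minimizer is largest. For analytic components and $k\ge5$, we show that this already forces one of two explicit forms. Under the monotonicity assumed by Park et al. (2010), only the form that generalizes (1) remains.

Section 2 sets up the problem and reviews earlier results. Section 3 states the classification, and Section 4 treats least squares losses. Section 5 gives examples on sharpness, and Section 6 concludes. The theorems are proved in the Appendix.

## 2 Background on Fisher Consistency

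### 2.1 Simultaneous Methods with Costs

Fix a covariate value and let $P=(P_1,\dots,P_k)$ be the conditional class probabilities. We call $P$ *positive* if every entry is positive. Let $C_{yj}$ be the cost of predicting $j$ when the label is $y$, and put
$$R_{yj}=\frac1k\sum_{l=1}^kC_{yl}-C_{yj},\qquad r_j(P)=\sum_{y=1}^kP_yR_{yj}.$$
The Bayes classes maximize $r_j(P)$. The map $r$ is linear from $\mathbb R^k$ to $E=\{f\in\mathbb R^k:\sum_jf_j=0\}$. For the 0–1 cost, $R_{yj}=\delta_{yj}-1/k$.

We call the cost *regular* if the kernel of $r$ is spanned by a positive probability vector $P^0$. In that case $r$ is onto $E$. The 0–1 cost is regular, as are the class-weighted costs $C_{yj}=\pi_y1\{y\ne j\}$ with $\pi_y>0$. Regularity is preserved by small perturbations.

The components in (2) are defined on an open interval $I\ni0$, usually $\mathbb R$. A *minimizer* is a point $f^*(P)$ that minimizes $\sum_yP_yV(f,y)$ over $E\cap I^k$. The loss is *Fisher consistent* if, for every positive $P$ with a unique Bayes class $i$, every minimizer has $f_i^*>f_j^*$ for all $j\ne i$. It is *order preserving* if, for every positive $P$ and every minimizer, $r_i(P)>r_j(P)$ implies $f_i^*>f_j^*$.

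### 2.2 Existing Results

The case $\gamma=0$ of (1) originates with Lee et al. (2004) and was analyzed by Zhang (2004) and Tewari and Bartlett (2007). For $\gamma=1$, Zou et al. (2008) showed that $\ell'(0)<0$ and $\ell''>0$ suffice. Intermediate weights were studied by Liu and Yuan (2011) for hinge losses and by Zhang and Liu (2013) for large-margin unified machines. Wang and Scott (2024) gave sufficient conditions for a broad class of permutation equivariant losses. These conditions all concern losses with a prescribed form or symmetry.

Without symmetry, Ramaswamy and Agarwal (2016) and Khurana et al. (2025) gave criteria in terms of the sets of distributions at which a given score vector is optimal. These criteria apply very generally, but they do not identify the formulas that satisfy them. Explicit descriptions are known when the whole minimizer is prescribed. Requiring it to be a mean leads to Bregman losses (Savage, 1971; Abernethy and Frongillo, 2012), and Gneiting (2011) treats ratios of means. In our problem the minimizer is itself unknown, apart from the position of its largest coordinate.

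## 3 Fisher Consistent Additive Losses

### 3.1 Two Consistent Families

We say that (2) is of *composite type* if
$$\ell_{yj}'(u)=b_y(u)-g(u)R_{yj} \tag{3}$$
for continuous functions $b_1,\dots,b_k,g$ on $I$ with $g(0)>0$. It is of *Bregman type* if
$$\ell_{yj}'(u)=c_y+w_j(u)\,(\beta_yu-R_{yj}) \tag{4}$$
for continuous functions $w_j>0$, constants $c_y$, and constants $\beta_y\ge0$ that are not all zero.

For the 0–1 cost, (3) says that, up to a term free of $f$,
$$V(f,y)=\sum_j\psi_y(f_j)-h(f_y),\qquad h'=g.$$
The function $\psi_y$ may depend on the label, but $h$ may not. In (4), the $c_y$ have no effect because the scores sum to zero. When $\beta_y>0$, the loss is $\beta_y$ times a sum of Bregman divergences between the codes $R_{yj}/\beta_y$ and the scores $f_j$, again up to a constant. Each score may have its own divergence.

We use the following assumption.

**(A1)** Each $\ell_{yj}$ is convex and differentiable, and $\sum_y\ell_{yj}$ is strictly convex for each $j$.

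**Theorem 1.** *Let $k\ge2$, let the cost be arbitrary, and assume (A1). Every loss of composite or Bregman type is order preserving. The order is also preserved when some $P_y$ vanish, provided that the loss is of Bregman type, or $g>0$ on $I$, or all components are strictly convex.*

**Remark 1.** The loss (1) satisfies (3) with $g(u)=-\gamma\ell'(u)-(1-\gamma)\ell'(-u)$, which is positive when $\ell'<0$. Thus Theorem 1 contains the theorem of Park et al. (2010). Its proof uses the same Lagrange multiplier comparison as theirs and that of Zou et al. (2008).

### 3.2 The Classification

Our main result is the converse. It requires one more assumption.

**(A2)** Each $\ell_{yj}$ is real analytic on $I$, $\sum_y\ell_{yj}''(0)>0$ for each $j$, and a minimizer exists for every positive $P$.

**Theorem 2.** *Let $k\ge5$, let the cost be regular, and assume (A1) and (A2). The following are equivalent.*

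*(a) $V$ is Fisher consistent.*

*(b) $V$ is order preserving.*

*(c) $V$ is of composite type or of Bregman type.*

Margin losses usually decrease in the score of the true class and increase in the other scores. For these losses the condition reduces to a single identity.

**Corollary 1.** *In Theorem 2, take $I=\mathbb R$ and the 0–1 cost. Suppose that $\ell_{yy}'(u)<\ell_{yj}'(v)$ for all $j\ne y$ and all $u,v$. Then $V$ is Fisher consistent if and only if the function $\ell_{yj}'-\ell_{yy}'$ is the same for all pairs $j\ne y$.*

**Remark 2.** Let $k\ge5$ and let $\ell$ be the exponential or logistic loss. If $\gamma$ in (1) is replaced by weights $\gamma_y\in(0,1)$ tuned for each class, Corollary 1 shows that consistency is lost unless the weights are all equal. In contrast, Theorem 1 allows one to add $\sum_j\chi_y(f_j)$ to (1) for any convex differentiable functions $\chi_1,\dots,\chi_k$.

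## 4 Least Squares Losses

Consider arbitrary weights $W_{yj}\ge0$ and class codes $Z_{yj}$ in
$$V(f,y)=\sum_jW_{yj}(f_j-Z_{yj})^2,\qquad I=\mathbb R, \tag{5}$$
where no column of $W$ is zero. Assumptions (A1) and (A2) then hold automatically.

**Theorem 3.** *Let $k\ge4$ and let the cost be regular. The loss (5) is Fisher consistent if and only if, for suitable constants, one of the following holds for all $y,j$:*

*(i) $W_{yj}=a_y+\theta R_{yj}$ and $W_{yj}Z_{yj}=c_y+\kappa R_{yj}$, with $\kappa>0$;*

*(ii) $W_{yj}=\beta_yw_j$ and $W_{yj}Z_{yj}=c_y+w_jR_{yj}$, with all $w_j>0$.*

**Remark 3.** The composite least squares loss of Park et al. (2010) has weight $\gamma$ and code $k-1$ on the diagonal, and weight $1-\gamma$ and code $-1$ elsewhere. It satisfies (i) with $\theta=2\gamma-1$ and $\kappa=\gamma(k-1)+1-\gamma$.

## 5 Examples

This section uses the 0–1 cost. Here and in the Appendix, put
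$$G_j(u;P)=\sum_yP_y\ell_{yj}'(u).$$
Under (A1), $G_j$ is nondecreasing in $u$, and strictly increasing when $P$ is positive. A feasible $f$ is a minimizer exactly when, for some multiplier $\alpha$,
$$G_1(f_1;P)=\dots=G_k(f_k;P)=\alpha. \tag{6}$$
If minimizers exist for all positive $P$, they are unique and continuous in $P$. Indeed, the risk on a small sphere around $f^*(P)$ exceeds its value at the center. This persists for nearby $P$, and convexity keeps the new minimizer inside the sphere.

Two tests will exclude the two types.

- **(T1)** For composite type, $G_1-G_2$ vanishes whenever $r_1=r_2$.
- **(T2)** For Bregman type, if $G_2-G_3=-g(u)(r_2-r_3)$, then $G_2(u;P^0)-G_2(0;P^0)$ is a constant multiple of $ug(u)$.

To see (T2), evaluate (4) at $P^0$. This gives $w_2=w_3$, and hence $g=w_2$.

**Example 1 (three classes).** In (5), take
$$W=\begin{pmatrix}4&1&1\\10&4&1\\10&1&4\end{pmatrix},\qquad Z=\begin{pmatrix}2&-1&-1\\-2/5&1/2&-1\\-2/5&-1&1/2\end{pmatrix}.$$
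Let $d_j=\sum_yP_yW_{yj}$, $t_j=\sum_yP_yW_{yj}Z_{yj}$ and $\Delta=d_1d_2+d_1d_3+d_2d_3$. Solving (6) gives $\Delta f_1^*=(t_1-t_2)d_3+(t_1-t_3)d_2$, and likewise for the other scores. Expanding,
$$\begin{aligned}
\Delta(f_1^*-f_2^*)&=27(P_1-P_2)(P_1+2P_2+3P_3),\\
\Delta(f_1^*-f_3^*)&=27(P_1-P_3)(P_1+3P_2+2P_3),\\
\Delta(f_2^*-f_3^*)&=54(P_2-P_3).
\end{aligned}$$
The loss is therefore order preserving. It fails (T1), because $G_1-G_2=6r_2-24r_1$ at $u=0$. It fails (T2), because $g(u)=6(1-u)$ and $G_2(u;P^0)=4u$. Thus Theorems 2 and 3 are false for $k=3$.

**Example 2 (four classes).** On $I=(-\pi/2,\pi/2)$, let
$$\ell_{y1}'(u)=\frac{4\sin u-3R_{y1}}{\cos u},\qquad \ell_{yj}'(u)=\frac{2\sin u-R_{y1}-R_{yj}}{\cos u}\quad(j=2,3,4).$$
Each expression has the form $(a\sin u-b)/\cos u$ with $a>|b|$, so it has positive derivative and maps $I$ onto $\mathbb R$. The same is true of each $G_j$. Hence (6) has a solution in $E$, and (A1) and (A2) hold.

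Classes 2, 3, 4 are ordered correctly, since $G_i-G_j=-(r_i-r_j)/\cos u$ for these classes. To compare classes 1 and 2, put $\phi(u)=2\sin u-\alpha\cos u$. Then (6) reads
$$\phi(f_1)+2\sin f_1=3r_1,\qquad \phi(f_j)=r_1+r_j\quad(j\ge2).$$
Suppose that $f_1=f_2=u$. Write $f_3=-u+v$ and $f_4=-u-v$, where $|v|<\pi/2$, and let $N=2\sin u+\alpha\cos u$. The equations for classes 1 and 2 give $3(r_1-r_2)=N$. Adding those for classes 3 and 4 gives $r_1-r_2=-2N\cos v$. Hence $r_1=r_2$.

By continuity, $f_1^*-f_2^*$ has constant sign on each of the convex sets $\{r_1>r_2\}$ and $\{r_1<r_2\}$. To find the sign, take $P_2=P_3=P_4$. Then $f_2^*=-f_1^*/3$ and $G_1(0;P)-G_2(0;P)=-7r_1/3$. By (6), $f_1^*$ has the sign of $r_1$, as required. Classes 3 and 4 compare with class 1 in the same way.

The loss is thus order preserving. It fails (T1), because $G_1-G_2=r_2-2r_1$ at $u=0$. It fails (T2), because $2\tan u$ is not a constant multiple of $u/\cos u$. Theorem 2 is therefore false for $k=4$.

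**Example 3 (smooth components).** Let $k\ge3$. Let $\chi$ be a convex $C^\infty$ function that vanishes on $[0,\infty)$ and is positive elsewhere. Put
$$V(f,y)=\sum_{j\ne y}(1+f_j)^2+\chi(f_1).$$
All of (A1) and (A2) hold except analyticity. If $f_j^*$ is a largest score, then $f_j^*\ge0$. If also $P_i>P_j$, then
$$G_i(f_j^*;P)-G_j(f_j^*;P)=-2(1+f_j^*)(P_i-P_j)<0.$$
By (6) this gives $f_i^*>f_j^*$, a contradiction. So $V$ is Fisher consistent. It fails (T1) at $P^0$ for $u<0$. It fails (T2), because $g(u)=2(1+u)$ while $G_2(u;P^0)$ is affine and nonconstant.

## 6 Summary and Discussion

We have replaced a sufficient condition for composite losses by a complete list of the Fisher consistent additive losses satisfying (A1) and (A2), for $k\ge5$ and regular costs. The list shows how a consistent loss can treat classes differently. Composite type has a free function for each true label, and Bregman type has a free function for each score.

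We have not listed the additional losses that occur for three and four classes. In particular, we do not know whether an exception with $k=4$ exists on $I=\mathbb R$. For costs that are not regular, Theorem 1 still applies, but we have no converse.

## Appendix

### Proof of Theorem 1

Let $f$ satisfy (6), and suppress $P$ in the notation.

For composite type, $G_i(u)-G_j(u)=-g(u)(r_i-r_j)$. We claim that $g(f_i)>0$ for every $i$. This is clear if $g>0$ on $I$. In the remaining cases every $G_j$ is strictly increasing. If $g(f_i)\le0$ and $f_i>0$, then $g(u_0)=0$ for some $u_0\in(0,f_i]$. For every $j$,
$$G_j(f_j)=G_i(f_i)\ge G_i(u_0)=G_j(u_0).$$
Hence all $f_j\ge u_0>0$, contradicting $f\in E$. The case $f_i<0$ is symmetric, and $g(0)>0$, so the claim holds. Now $r_i>r_j$ gives $G_i(f_j)<G_j(f_j)=G_i(f_i)$, so $f_i>f_j$.

For Bregman type, write $\beta(P)=\sum_yP_y\beta_y$. By (6), the numbers $w_j(f_j)\{\beta(P)f_j-r_j\}$ are equal. The numbers $\beta(P)f_j-r_j$ therefore have a common sign, and they sum to zero. Thus
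$$\beta(P)f=r(P). \tag{7}$$
This identity uses only $w_j>0$. Since $\beta(P)\ge0$, it shows that $r_i>r_j$ implies $f_i>f_j$. ∎

### Proof of Theorem 2

Theorem 1 gives (c)⇒(b), and (b)⇒(a) is immediate. We prove (a)⇒(c) by expanding the minimizer around $P^0$. If the loss is not of composite type, we show that all nonlinear terms vanish in suitable coordinates. Only Step 5 needs $k\ge5$; the other steps hold for $k\ge4$.

Write $H_{ij}=\{f\in E:f_i=f_j\}$. The following fact holds in any zero-sum space with at least three coordinates.

**Lemma 1.** *Let $\lambda_j$, $j\in S$, be linear forms on $E$ such that $\lambda_i=\lambda_j$ on $H_{ij}$ for all distinct $i,j\in S$. Then $\lambda_j=\lambda+\nu f_j$ for one linear form $\lambda$ and one constant $\nu$.*

*Proof.* We have $\lambda_i-\lambda_j=\nu_{ij}(f_i-f_j)$. For distinct $i,j,l$, the forms $f_i-f_j$ and $f_j-f_l$ are independent. Summing around the triangle gives $\nu_{ij}=\nu_{jl}=\nu_{il}$. So all $\nu_{ij}$ are equal. ∎

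**Step 1: Local coordinates.** Since $r$ is onto $E$, any Bayes class of a positive $P$ can be made the unique one by an arbitrarily small perturbation. By consistency and continuity, every Bayes class has a largest score. In particular $f^*(P^0)=0$.

Extend $G_j(u;P)$ linearly to $P\in\mathbb R^k$. Multiplying a positive $P$ by a positive constant does not change its minimizer. Choose a linear form $\beta$ with $\beta(P^0)>0$. Then $P\mapsto(\beta(P),r(P))$ is an isomorphism onto $\mathbb R\times E$, so we can write
$$G_j(u;P)=\beta(P)s_j(u)+T_j(u,r(P)).$$
Here $s_j$ and $T_j$ are analytic in $u$, $T_j$ is linear in its second argument, and $D_j:=s_j'(0)>0$. On the slice $\beta(P)=1$, use $q=r(P)$ as the coordinate. Equation (6) becomes
$$s_j(f_j)+T_j(f_j,q)=\alpha,\qquad j=1,\dots,k. \tag{8}$$

The system $D_j\dot f_j=\dot\alpha$, $\sum_j\dot f_j=0$ has only the zero solution. By the analytic implicit function theorem, the minimizer $F(q)$ and the multiplier $\alpha$ are analytic near $q=0$. We have $F_i=F_j$ on the open cone of $H_{ij}$ where $q_i=q_j$ exceeds the other coordinates. By analyticity, $F_i=F_j$ on a whole neighborhood of $0$ in $H_{ij}$.

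Lemma 1 and $\sum_jF_j=0$ show that the differential of $F$ at $0$ is $\nu$ times the identity. Consistency gives $\nu\ge0$. The terms of degree zero and one in (8) yield
$$G_j(0;P)=\sum_yP_yc_y-\nu D_jr_j(P)$$
for some constants $c_y$. If $\nu=0$, then $f=0$ solves (6) for every $P$, contradicting consistency. Hence $\nu>0$.

Replace $\beta$ by $\beta/\nu$, which makes $\nu=1$. Subtract $c_yu$ from each $\ell_{yj}$, which changes neither $V$ on $E$ nor its type. We then have
$$s_j(0)=0,\qquad T_j(0,q)=-D_jq_j,\qquad F(q)=q+O(|q|^2),\qquad \alpha=O(|q|^2). \tag{9}$$
From now on, take $f$ as the independent variable and write $q=Q(f)$, where $Q$ is the local inverse of $F$. Since $F$ restricts to a local diffeomorphism of each $H_{ij}$, the map $Q$ also preserves each $H_{ij}$.

**Step 2: Aligned pairs.** Call $\{i,j\}$ *aligned* if $G_i(u;P)=G_j(u;P)$ for all $u\in I$ and all $P\in\mathbb R^k$ with $r_i(P)=r_j(P)$. Equivalently, $G_i-G_j=-g_{ij}(u)(r_i-r_j)$ for an analytic function $g_{ij}$. As in Lemma 1, the three functions $g_{ij}$ of an aligned triangle coincide.

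Suppose that all pairs are aligned except possibly one, say $\{1,2\}$. The sets $\{1,3,\dots,k\}$ and $\{2,3,\dots,k\}$ share the pair $\{3,4\}$, so all pairs within them have the same function $g$. Adding the identities for $G_1-G_3$ and $G_3-G_2$ gives the identity for $G_1-G_2$ with this $g$. Thus $G_j+gr_j$ does not depend on $j$, which is (3). By (9), $g(0)=D_j>0$. The loss is of composite type.

For the rest of the proof, assume that at least two pairs are not aligned.

**Step 3: The first nonlinear term.** Suppose that, for some $m\ge2$,
$$Q(f)=f+U(f)+O(|f|^{m+1}),\qquad \alpha=A(f)+O(|f|^{m+1}), \tag{10}$$
where $U$ and $A$ are homogeneous polynomials of degree $m$. By Step 1,
$$\sum_jU_j=0,\qquad U_i=U_j\ \text{ on }H_{ij}. \tag{11}$$
The part of degree $m$ on the left of (8) is $-D_jU_j$ plus $f_j^{m-1}$ times a linear form. With $\rho_j=1/D_j>0$, there are therefore linear forms $\lambda_j$ such that
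$$U_j=f_j^{m-1}\lambda_j-\rho_jA. \tag{12}$$

Let a pair, say $\{1,2\}$, be not aligned, and write $u=f_1=f_2$ on $H_{12}$. We claim that
$$U_1=U_2\ \text{ and }\ A\ \text{ are divisible by }u^{m-1}\text{ as polynomials on }H_{12}. \tag{13}$$
The analytic map
$$u\mapsto\big(s_1(u)-s_2(u),\ (T_1-T_2)(u,\cdot)|_{H_{12}}\big)$$
is not identically zero. Divide it by the largest possible power of $u$ to obtain $(\sigma(u),\tau(u,\cdot))$, which is nonzero at $u=0$. Subtracting the first two equations in (8) gives
$$\sigma(u)+\tau(u,Q(f))=0$$
for small $f\in H_{12}$, first for $u\ne0$ and then by continuity for $u=0$.

The constant term gives $\sigma(0)=0$, so $\tau(0,\cdot)\ne0$. The linear term gives $\tau(0,f)=-\sigma'(0)f_1$, so $\sigma'(0)\ne0$. The term of degree $m$ says that $\sigma'(0)U_1$ is $u^{m-1}$ times a linear form. Together with (12), this proves (13).

**Step 4: Degree two.** By (9), expansion (10) holds with $m=2$. We first find the form of $U$. This is the quadratic case of the classical description of vector fields tangent to all $H_{ij}$ (see Saito, 1980), and we verify it directly.

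By (11), $U_i-U_1=(f_i-f_1)\mu_i$ for linear forms $\mu_2,\dots,\mu_k$, and $\mu_i=\mu_j$ on $H_{ij}$. Lemma 1 gives $\mu_i=\mu+\nu f_i$. With $\lambda=\mu-\nu f_1$, the polynomial $U_j-\lambda f_j-\nu f_j^2$ does not depend on $j$. Summing over $j$ gives
$$U_j=\lambda f_j+\nu\Big(f_j^2-\frac1k\sum_lf_l^2\Big).$$
By (13), $U_1$ vanishes on $\{f\in E:f_1=f_2=0\}$. This space is nonzero for $k\ge4$, so $\nu=0$. Now (12) reads $\rho_jA=f_j(\lambda_j-\lambda)$. The quadratic $A$ is divisible by $k$ pairwise nonproportional linear forms, so $A=0$.

Thus $Q(f)=\{1+\lambda(f)\}f+O(|f|^3)$. Replace $\beta$ by $\beta+\lambda\circ r$. This divides both the coordinate $q$ and the multiplier by $1+\lambda(q)$. It preserves (9) and does not affect alignment. In the new coordinates, (10) holds with $m=3$.

**Step 5: Higher degrees.** Suppose that (10) holds with $m\ge3$. We show that $U=0$ and $A=0$. The main point is that every $\lambda_j$ vanishes on $H_{12}$ when $\{1,2\}$ is not aligned.

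Let $E'=\{f\in E:f_1=f_2=0\}$. This is a zero-sum space with $k-2\ge3$ coordinates. By (13), $A=U_1=U_2=0$ on $E'$, so $U_j=f_j^{m-1}\lambda_j$ there. For distinct $i,j\ge3$, the form $f_i$ is not identically zero on $E'\cap H_{ij}$. Hence (11) gives $\lambda_i=\lambda_j$ on that subspace. By Lemma 1, $\lambda_j=\lambda+\nu f_j$ on $E'$ for $j\ge3$. Summing the $U_j$ yields
$$\lambda\,p_{m-1}+\nu\,p_m=0\ \text{ on }E',\qquad\text{where }p_d=\sum_{j\ge3}f_j^d.$$

For $d\ge2$, the polynomial $p_d$ is nonzero on $E'$, since its value at $(f_3,\dots,f_k)=(1,1,-2,0,\dots,0)$ is $2+(-2)^d$. The $p_d$ are symmetric, so $\lambda$ is invariant under permutations of $f_3,\dots,f_k$. An invariant linear form on a zero-sum space is zero. Hence $\lambda=0$, and then $\nu=0$. Since $E'$ is the hyperplane $u=0$ in $H_{12}$, there are constants $\kappa_j$ with
$$\lambda_j=\kappa_ju\ \text{ on }H_{12},\qquad j\ge3.$$

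By (11) and (12), on $H_{12}$ we have
$$u\sum_{j\ge3}\kappa_jf_j^{m-1}=-2U_1+A\sum_{j\ge3}\rho_j.$$
By (13), the right side is divisible by $u^2$. Therefore $\sum_{j\ge3}\kappa_jf_j^{m-1}=0$ on $E'$. Choose any three indices from $\{3,\dots,k\}$ and evaluate at the three arrangements of $(1,1,-2)$ on them. The resulting linear system has determinant $(\omega-1)^2(\omega+2)$, where $\omega=(-2)^{m-1}$. This is nonzero for $m\ge3$, so all $\kappa_j=0$. Thus
$$\lambda_j=0\ \text{ and }\ U_j=-\rho_jA\quad\text{on }H_{12},\qquad j\ge3. \tag{14}$$

For $l\ge3$, let $z_l$ have entry $1-k$ in position $l$ and $1$ elsewhere. These $k-2$ vectors form a basis of $H_{12}$. By (11), all $U_j(z_l)$ with $j\ne l$ are equal, and $U_l(z_l)+(k-1)U_j(z_l)=0$. Taking $j\ge3$ with $j\ne l$ and using (14) gives
$$\{\rho_l+(k-1)\rho_j\}A(z_l)=0.$$
By (13), $A=u^{m-1}\mu$ on $H_{12}$ for a linear form $\mu$, and $u=1$ at each $z_l$. So $\mu$ vanishes on a basis, and $A=0$ on $H_{12}$. Then (14) and (11) give $U=0$ on $H_{12}$, and (12) gives $\lambda_1=\lambda_2=0$ there.

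Every $\lambda_j$ therefore vanishes on the hyperplane of each pair that is not aligned. There are at least two such hyperplanes, and together they span $E$. Hence all $\lambda_j$ are zero. Summing (12) gives $A=0$, and so $U=0$.

By induction on $m$ and analyticity, $Q(f)=f$ and $\alpha=0$ near the origin. Equation (8) becomes
$$s_j(f_j)+T_j(f_j,f)=0\quad\text{for all small }f\in E. \tag{15}$$

**Step 6: The Bregman form.** Fix a small $u$. By (15), the affine function $q\mapsto s_j(u)+T_j(u,q)$ vanishes on an open part of the hyperplane $\{q\in E:q_j=u\}$. It is therefore a multiple of $u-q_j$. Setting $q=0$ and using (9) identifies the multiple as $w_j(u)=s_j(u)/u$, with $w_j(0)=D_j$.

The function $w_j$ is analytic and positive on $I$, because $s_j$ is strictly increasing with $s_j(0)=0$ and $s_j'(0)>0$. By analytic continuation,
$$G_j(u;P)=w_j(u)\{\beta(P)u-r_j(P)\}\qquad\text{for all }u\in I.$$
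Write $\beta(P)=\sum_yP_y\beta_y$ and restore the constants $c_y$. This gives the identity (4).

It remains to check the signs of the $\beta_y$. For a positive $P$ with a unique Bayes class $i$, we have $r_i(P)>0$, and consistency gives $f_i^*(P)>0$. So $\beta(P)>0$ by (7). Such $P$ are dense in the simplex, so all $\beta_y\ge0$, and they are not all zero. The loss is of Bregman type. ∎

### Proof of Corollary 1

If (4) holds, choose $y$ with $\beta_y>0$. Then $\ell_{yy}'(R_{yy}/\beta_y)=c_y=\ell_{yj}'(R_{yj}/\beta_y)$, contrary to the hypothesis. By Theorem 2, consistency is therefore equivalent to (3). For the 0–1 cost, (3) says that $\ell_{yj}'-\ell_{yy}'=g$ for all $j\ne y$. The inequality $g(0)>0$ follows from the hypothesis. ∎

### Proof of Theorem 3

We have $\ell_{yj}'(u)/2=W_{yj}u-W_{yj}Z_{yj}$. Under (i), this equals $a_yu-c_y-(\kappa-\theta u)R_{yj}$. Under (ii), it equals $-c_y+w_j(\beta_yu-R_{yj})$, and the assumptions on $W$ make the $\beta_y$ nonnegative and not all zero. Theorem 1 gives consistency in both cases.

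Conversely, let (5) be consistent. Steps 1 to 4 above apply because $k\ge4$. If Step 2 gives composite type, then $g$ is affine because $G_i-G_j$ is affine in $u$. The $b_y$ are then affine too, and comparing coefficients gives (i).

Otherwise, Step 4 and (8) give $s_j(f_j)+T_j(f_j,f)=O(|f|^3)$. The left side is a polynomial of degree at most two, so it vanishes. This is (15), and Step 6 applies. Since $s_j$ is linear, $w_j=s_j(u)/u$ is constant. Comparing coefficients gives (ii). ∎

## References

Abernethy, J. and Frongillo, R. (2012). A characterization of scoring rules for linear properties. *COLT*.

Bartlett, P., Jordan, M. and McAuliffe, J. (2006). Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.* 101.

Gneiting, T. (2011). Making and evaluating point forecasts. *J. Amer. Statist. Assoc.* 106.

Khurana, D., Thilagar, A., Kimpara, D. and Frongillo, R. (2025). Consistency conditions for differentiable surrogate losses. arXiv:2505.13760.

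Lee, Y., Lin, Y. and Wahba, G. (2004). Multicategory support vector machines: theory and application to the classification of microarray data and satellite radiance data. *J. Amer. Statist. Assoc.* 99.

Liu, Y. and Yuan, M. (2011). Reinforced multicategory support vector machines. *J. Comput. Graph. Statist.* 20.

Park, S. Y., Liu, Y., Liu, D. and Scholl, P. (2010). Multicategory composite least squares classifiers. *Stat. Anal. Data Min.* 3.

Ramaswamy, H. and Agarwal, S. (2016). Convex calibration dimension for multiclass loss matrices. *J. Mach. Learn. Res.* 17.

Saito, K. (1980). Theory of logarithmic differential forms and logarithmic vector fields. *J. Fac. Sci. Univ. Tokyo* 27.

Savage, L. (1971). Elicitation of personal probabilities and expectations. *J. Amer. Statist. Assoc.* 66.

Scott, C. (2012). Calibrated asymmetric surrogate losses. *Electron. J. Statist.* 6.

Tewari, A. and Bartlett, P. (2007). On the consistency of multiclass classification methods. *J. Mach. Learn. Res.* 8.

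Wang, Y. and Scott, C. (2024). Unified binary and multiclass margin-based classification. *J. Mach. Learn. Res.* 25.

Zhang, C. and Liu, Y. (2013). Multicategory large-margin unified machines. *J. Mach. Learn. Res.* 14.

Zhang, T. (2004). Statistical analysis of some multi-category large margin classification methods. *J. Mach. Learn. Res.* 5.

Zou, H., Zhu, J. and Hastie, T. (2008). New multicategory boosting algorithms based on multicategory Fisher-consistent losses. *Ann. Appl. Statist.* 2.
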